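# A quadratic-time 2-approximation algorithm for TSP satisfying a biased triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `Biased-TSP`, the points of a metric space are split into two parts, and each edge between the parts has its cost multiplied by an arbitrary factor of at least one. Mohan, Ramani and Mishra approximated this problem within 7/2. The best factor known so far is just below 3. We give a deterministic 2-approximation algorithm that runs in $O(n^2)$ time. For the path version with two parts and two prescribed endpoints, we obtain the factor $7/3+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. The previous factor for that version was just below 7/2.

*Keywords:* TSP, biased triangle inequality, approximation algorithms

## 1. Introduction

The Traveling Salesman Problem (TSP) asks for a cheapest Hamiltonian tour in a complete graph with nonnegative edge costs. Unless P = NP, it cannot be approximated within any constant. When the costs satisfy the triangle inequality, short-cutting a doubled minimum spanning tree gives the factor 2, and the algorithm of Christofides [5] gives 3/2. Karlin, Klein and Oveis Gharan [7] lowered the latter by a very small constant. We write $\alpha$ for the best available factor for this metric TSP.

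Mohan, Ramani and Mishra [8] introduced a model with two types of vertices, in which a change of type carries a surcharge. Their example is a drilling machine that must change tools between two kinds of holes. They showed that the double-tree and Christofides algorithms have unbounded ratio in this model, because one short-cut can create a very expensive edge. In this paper we show that a suitably chosen tree can nevertheless be short-cut with the same guarantee and the same running time as in the metric double-tree algorithm.

### 1.1. Problem definition

Let $G=(V,E)$ be a complete graph on $n$ vertices, and let $c$ be a nonnegative edge-cost function satisfying the triangle inequality. Given a partition $\{V_1,V_2\}$ of $V$ and a function $\beta:V_1\times V_2\to[1,\infty)$, define symmetric costs by

$$
\hat c(u,v)=\begin{cases}c(u,v)&\text{if $u$ and $v$ lie in the same part},\\ \beta(u,v)\,c(u,v)&\text{if } u\in V_1,\ v\in V_2.\end{cases}
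$$

The input of the `Biased-TSP` consists of $G$, the partition and $\hat c$. Neither $c$ nor $\beta$ is given. The task is to find a Hamiltonian tour of minimum $\hat c$-cost. In the `Biased-Path-TSP`, distinct vertices $s$ and $t$ are also given, and the task is to find a cheapest Hamiltonian path from $s$ to $t$.

### 1.2. Related work

The main theorem of [8] is a 7/2-approximation for the `Biased-TSP`. Its proof distinguishes cases according to how a minimum spanning tree crosses the partition. Zhao, Duong, Hong and Shin [11] improved the factor to $2\alpha+\varepsilon$, with a running time whose exponent grows with $1/\varepsilon$. They also gave a 4-approximation in $O(n^2)$ time. Both papers reach the factor 2 when the minimum spanning tree has certain special shapes.

Zhao, Setiawan, Khalid, Zhang, Hong and Shin [12] gave an $(\alpha+2+\varepsilon)$-approximation for the `Biased-Path-TSP`, improving an earlier factor of 4. For any fixed number $k$ of parts, they obtained the factors $\alpha k+1$ for tours and $2k+1$ for paths.

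A different relaxation allows every triangle inequality to fail by a factor of at most $\tau$ [1, 2, 9]. The resulting guarantees grow with $\tau$, so they give no constant factor when the bias is unbounded.

### 1.3. Our results

We prove that the `Biased-TSP` can be approximated within a factor of 2 in $O(n^2)$ time (Theorem 1). This improves both results of [11], and it beats $2\alpha+\varepsilon$ whatever the value of $\alpha$.

The main step turns any spanning tree into a Hamiltonian path of at most twice its cost. The edges of this path between the two parts are tree edges, and they form a matching. As in the `Path-Merge` procedure of [8], the two copies of a tree edge may pay for short-cuts in different parts. A new invariant lets us arrange this on every tree. The ends of the path may lie in different parts, so we keep one more edge in reserve to close the tour. We call the tree together with this edge a *frame*. It is a variant of the 1-tree of Held and Karp [6].

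Section 3 shows that no factor below 2 can be proved against the cost of a frame. Section 4 presents the algorithm. In Section 5 we approximate the `Biased-Path-TSP` within $7/3+\varepsilon$ for every fixed $\varepsilon>0$ (Theorem 2). For this we combine our construction with the dynamic program of Blum et al. [3], applied recursively as in the work of Traub and Vygen [10].

## 2. Notations and preliminaries

An edge is a *cross-edge* if its endpoints lie in different parts, and an *inner edge* otherwise. The cost $\hat c(H)$ of a subgraph $H$ is the sum of its edge costs. We denote an optimal tour by $\sigma^*$ and abbreviate minimum spanning tree to MST. Running times count arithmetic operations and comparisons.

Let $d(u,v)$ be the minimum $\hat c$-cost of a path from $u$ to $v$. Then $d$ satisfies the triangle inequality and $d\le\hat c$. The following fact, which is Lemma 1 of [8], is the only consequence of the biased triangle inequality that our algorithms need.

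**Lemma 1.** *If $(u,v)$ is an inner edge, then $\hat c(u,v)=d(u,v)$.*

**Proof.** Every path $P$ from $u$ to $v$ satisfies $\hat c(u,v)=c(u,v)\le c(P)\le\hat c(P)$. □

A single vertex counts as a path whose two ends coincide. For vertex-disjoint oriented paths $Q$ and $Q'$, the path $QQ'$ is obtained by joining the last vertex of $Q$ to the first vertex of $Q'$. If $Q$ has ends $p$ and $q$, its *load* at a vertex $v$ is

$$
\ell_v(Q)=d(v,p)+\hat c(Q)+d(q,v).
$$

**Lemma 2.** *Let $u\ne v$ be vertices, and let $Q$ and $Q'$ be vertex-disjoint paths.*

(a) $\ell_v(Q)\le\ell_u(Q)+2\hat c(u,v)$.

(b) *If the edge joining $Q$ to $Q'$ is an inner edge, then* $\ell_v(QQ')\le\ell_v(Q)+\ell_v(Q')$.

(c) *If $Q$ starts at $u$ and does not contain $v$, then* $\ell_v(vQ)\le\ell_u(Q)+2\hat c(u,v)$.

**Proof.** Part (a) follows from the triangle inequality for $d$. For (b), let $(q,p')$ be the joining edge. By Lemma 1, $\hat c(q,p')\le d(q,v)+d(v,p')$. For (c), let $q$ be the last vertex of $Q$. Then

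$$
\ell_v(vQ)=\hat c(v,u)+\hat c(Q)+d(q,v)\le 2\hat c(u,v)+\hat c(Q)+d(q,u)=2\hat c(u,v)+\ell_u(Q).\qquad\square
$$

**Definition 1** (Frame). A *frame* is a triple $(T,a,b)$ such that:

- $T$ is a spanning tree of $G$;
- $(a,b)$ is a cross-edge that does not belong to $T$;
- each of $a$ and $b$ is a leaf of $T$ or is incident to no cross-edge of $T$.

The *cost* of the frame is $\hat c(T)+\hat c(a,b)$.

## 3. Bad instance for the tree lower bound

We construct instances in which an optimal tour costs almost twice as much as a frame. It also costs almost twice as much as a closed walk through all the vertices.

Let $m\ge3$ and $N=m^2$. Take a ring of unit edges on $V_1=\{x_0,\dots,x_{N-1}\}$. Let $V_2=\{y_0,\dots,y_{m-1}\}$, and attach $y_i$ to $x_{im}$ by a pendant unit edge. Let $c$ be the shortest-path metric of this graph. Put $\beta=1$ on the pendant edges and $\beta=2N$ on all other cross-edges.

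**Proposition 1.** *This instance has a frame of cost $(m+1)^2$ and a spanning closed walk of cost $m^2+2m$, while $\hat c(\sigma^*)\ge2m^2-m$.*

**Proof.** Let $T$ consist of the path $x_0x_1\cdots x_{N-1}$, the pendant edges at $y_1,\dots,y_{m-1}$, and the edge $(y_0,y_1)$. Then $(T,x_0,y_0)$ is a frame of cost $(N-1)+(m-1)+(m+2)+1=(m+1)^2$. The closed walk uses the ring once and every pendant edge twice.

Now consider a Hamiltonian tour. We may assume that all its cross-edges are pendant edges, since otherwise it costs at least $2N$. Route each tour edge along a shortest path of the unit graph. The result is a spanning closed walk of the same cost. Any two ring edges form a cut, so the numbers of traversals of the ring edges all have the same parity, and at most one of them is zero. If they are even, the cost is at least $2(N-1)\ge 2m^2-m$.

Suppose they are odd. The vertices $x_{im}$ divide the ring into $m$ segments of $m$ edges each. Every $y_i$ is incident to an inner tour edge, whose route traverses a whole segment next to $x_{im}$. Hence at least $m/2$ segments are traversed by routes of edges within $V_2$.

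In any segment, at most one edge is avoided by all routes of edges within $V_1$. Otherwise no tour edge would leave the set of vertices between two avoided edges. Thus at least $(m/2)(m-1)$ ring edges are traversed at least twice, and therefore at least three times. The cost is at least $N+m(m-1)=2m^2-m$. □

## 4. Approximation algorithm for `Biased-TSP`

If one part is empty, the instance is metric and the double-tree algorithm applies. If $n\le4$, we try all tours. We therefore assume that both parts are nonempty and that $n\ge5$. We first convert a tree into a path, then convert a frame into a tour, and finally compute a cheap frame.

### 4.1. Constructing a Hamiltonian path from a tree

Let $T$ be a rooted tree in $G$, and let $T_v$ be the subtree rooted at $v$. We build a path $Q_v$ through the vertices of each $T_v$, working from the leaves upwards. Every such path will be of one of two kinds.

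**Definition 2.** The path $Q_v$ is *mixed* if its ends lie in different parts. It is *pure* if it starts at $v$, ends in the part containing $v$, and has no cross-edge incident to $v$.

Both kinds allow a cheap change of part. A mixed path can be entered in one part and left in the other. A pure path can be entered through the tree edge from its parent, even when that edge is a cross-edge.

---

**Algorithm 1:** Construction of $Q_v$.

**Input:** A vertex $v\in V_i$ and a pure or mixed path $Q_u$ for each child $u$ of $v$.
**Output:** A path $Q_v$ with vertex set $V(T_v)$.

Let $V_j$ be the other part. Let $A_1,\dots,A_f$ be the pure paths of children in $V_i$, let $B_1,\dots,B_g$ be the pure paths of children in $V_j$, and let $M_1,\dots,M_h$ be the mixed paths.

1. If $h=0$ and $g=0$, return $vA_1\cdots A_f$.
2. If $h\ge1$, orient $M_1,M_3,\dots$ from $V_i$ to $V_j$, and $M_2,M_4,\dots$ from $V_j$ to $V_i$. Return $vA_1\cdots A_f\,M_1\,B_1\cdots B_g\,M_2\cdots M_h$.
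3. If $h=0$ and $g\ge1$, return $A_1\cdots A_f\,v\,B_1\cdots B_g$.

---

**Lemma 3.** *For every vertex $v$ of $T$, the following hold.*

(i) *$Q_v$ is pure or mixed.*

(ii) *The cross-edges of $Q_v$ belong to $T_v$ and form a matching.*

(iii) $\ell_v(Q_v)\le2\hat c(T_v)$.

(iv) *If $v$ does not have children in both parts, then $Q_v$ starts at $v$.*

*The path at the root can be computed in $O(|V(T)|)$ time.*

**Proof.** We use induction on the size of $T_v$. At a leaf, rule 1 returns the single vertex $v$, and all the claims hold.

Suppose rule 1 or rule 2 is used. Every joining edge is then an inner edge. In particular, in rule 2 the paths $A_1,\dots,A_f$ have both ends in $V_i$, the path $M_1$ leads to $V_j$, the paths $B_1,\dots,B_g$ have both ends in $V_j$, and the remaining mixed paths alternate in direction. Hence no cross-edge is added, which proves (ii). Also, $Q_v$ starts at $v$ and has no cross-edge at $v$, which proves (i) and (iv). The single vertex $v$ has load zero at $v$, so Lemma 2(b) and (a) give

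$$
\ell_v(Q_v)\le\sum_{u\text{ child of }v}\bigl(\ell_u(Q_u)+2\hat c(u,v)\bigr)\le2\hat c(T_v).\tag{1}
$$

Suppose rule 3 is used. Then $Q_v$ starts in $V_i$ and ends in $V_j$, so it is mixed. Let $u$ be the child with $B_1=Q_u$. Since $B_1$ is pure, it starts at $u$ and has no cross-edge at $u$. The only new cross-edge is therefore the tree edge $(v,u)$, and it shares no endpoint with another cross-edge of $Q_v$. This proves (ii).

Lemma 2(c) gives $\ell_v(vB_1)\le\ell_u(Q_u)+2\hat c(u,v)$. All the other joins use inner edges, so Lemma 2(b) and (a) again give (1). Finally, $Q_v$ fails to start at $v$ only if $f\ge1$, and then $v$ has children in both parts.

We store each path by its undirected edges and its two ends. The work at a vertex is then proportional to one plus its number of children. □

### 4.2. Constructing a Hamiltonian tour from a frame

A path with both ends in the same part can be closed by an inner edge. For a mixed path, we use the reserved cross-edge of the frame.

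---

**Algorithm 2:** Conversion of a frame into a tour.

**Input:** A frame $(T,a,b)$, with the parts named so that $a\in V_1$ and $b\in V_2$.
**Output:** A Hamiltonian tour $\sigma$.

1. If $b$ is incident to no cross-edge of $T$, put $T'=T$. Otherwise $b$ is a leaf with a neighbour $v\in V_1\setminus\{a\}$; put $T'=T-b$.
2. Root $T'$ at $a$ and compute $Q=Q_a$ by Algorithm 1. Let $q$ be the last vertex of $Q$.
3. If $q\in V_2$, make $b$ the last vertex: if $b\ne q$, short-cut its occurrence in $Q$, if any, and append it after $q$. Add $(b,a)$ and return the tour.
4. If $q\in V_1$ and $T'=T$, add $(q,a)$ and return the tour.
5. If $q\in V_1$ and $T'=T-b$, delete $a$ from $Q$ and join the ends of the remaining path to form a cycle $C$. Choose an inner edge $(v,v')$ of $C$, replace it by the path $v\,b\,a\,v'$, and return the tour.

---

**Lemma 4.** *Algorithm 2 runs in $O(n)$ time and returns a Hamiltonian tour of cost at most $2\bigl(\hat c(T)+\hat c(a,b)\bigr)$.*

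**Proof.** Since $(a,b)\notin T$, the vertex $a$ has the same neighbours in $T'$ as in $T$. By Definition 1, they all lie in one part. Hence $Q$ starts at $a$ by Lemma 3(iv), and $\ell_a(Q)=\hat c(Q)+d(q,a)$. We show that

$$
\hat c(\sigma)\le\ell_a(Q)+2\bigl(\hat c(T)-\hat c(T')\bigr)+2\hat c(a,b).\tag{2}
$$

The cost bound then follows from $\ell_a(Q)\le2\hat c(T')$.

*Step 3.* If $b=q$, the tour costs $\hat c(Q)+\hat c(a,b)$. If $b$ is an interior vertex of $Q$, then $T'=T$ and $b$ is incident to no cross-edge of $T$. By Lemma 3(ii), both neighbours of $b$ on $Q$ lie in $V_2$, so short-cutting $b$ does not increase the cost. Whenever $b$ is appended, Lemma 1 gives $\hat c(q,b)\le d(q,a)+\hat c(a,b)$. In all cases $\hat c(\sigma)\le\ell_a(Q)+2\hat c(a,b)$.

*Step 4.* The edge $(q,a)$ is an inner edge, so $\hat c(\sigma)=\ell_a(Q)$.

*Step 5.* The path $Q$ is not mixed, so it is pure, and its second vertex $p$ lies in $V_1$. The cycle $C$ has $n-2\ge3$ vertices. Its closing edge $(p,q)$ is an inner edge of cost at most $\hat c(p,a)+d(a,q)$. Thus $\hat c(C)\le\ell_a(Q)$.

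By Lemma 3(ii), the cross-edges of $C$ form a matching. Hence at least one of the two edges of $C$ at $v$ is an inner edge $(v,v')$. As $a$ and $v'$ both lie in $V_1$, Lemma 1 gives

$$
\hat c(a,v')\le\hat c(a,b)+\hat c(b,v)+\hat c(v,v').
$$

The replacement therefore adds at most $2\hat c(b,v)+2\hat c(a,b)$. Since $\hat c(b,v)=\hat c(T)-\hat c(T')$, inequality (2) follows.

The running time follows from Lemma 3. □

By Proposition 1, the constant 2 in Lemma 4 is best possible.

### 4.3. Finding a cheap frame

Deleting a cross-edge $(a,b)$ from $\sigma^*$ gives a frame in which $a$ and $b$ are leaves. We could try every cross-edge, but a linear number of candidates is enough.

---

**Algorithm 3:** Computation of a frame.

**Input:** An instance of the `Biased-TSP`.
**Output:** A frame.

1. Find a cheapest cross-edge $(y,z)$.
2. Delete from $G$ all cross-edges incident to $y$ or $z$. If the remaining graph is connected, compute an MST $T_0$ of it and record $(T_0,y,z)$.
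3. For each $a\in\{y,z\}$ and each $b$ in the part not containing $a$, take an MST of $G-\{a,b\}$. Attach each of $a$ and $b$ by its cheapest edge to $V\setminus\{a,b\}$. Call the resulting tree $T_{ab}$, and record $(T_{ab},a,b)$.
4. Return a cheapest recorded frame.

---

**Lemma 5.** *Algorithm 3 returns a frame of cost at most $\hat c(\sigma^*)$, and it can be implemented in $O(n^2)$ time.*

**Proof.** Every recorded triple satisfies Definition 1.

Suppose $\sigma^*$ has no cross-edge incident to $y$ or $z$. Since both parts are nonempty, it has some other cross-edge $e$. The path $\sigma^*-e$ is a spanning tree of the graph in step 2, and $\hat c(y,z)\le\hat c(e)$. Hence $\hat c(T_0)+\hat c(y,z)\le\hat c(\sigma^*)$.

Otherwise $\sigma^*$ contains a cross-edge $(a,b)$ with $a\in\{y,z\}$. The rest of $\sigma^*$ consists of a Hamiltonian path of $G-\{a,b\}$ and one edge from each of $a$ and $b$ to that path. Hence $\hat c(T_{ab})+\hat c(a,b)\le\hat c(\sigma^*)$.

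Steps 1 and 2 take $O(n^2)$ time. Step 3 needs, for each of two choices of $a$, the MSTs obtained by deleting one more vertex from $G-a$. Chin and Houck [4] showed how to compute all of these in $O(n^2)$ time. We include a short argument.

Break ties between edges in a fixed order, and let $R$ be the MST of $G-a$, rooted arbitrarily. Each edge of $R-b$ is still the cheapest edge across its cut after $b$ is deleted. So the MST of $G-\{a,b\}$ contains $R-b$, and it remains to connect the components of $R-b$.

For every vertex $u$ and every $x$ outside the subtree $R_u$, tabulate a cheapest edge from $R_u$ to $x$. A bottom-up pass does this in $O(n^2)$ time. The components of $R-b$ are the subtrees at the children of $b$ and at most one further component. After labelling the vertices by component, one scan of the table row of each child finds a cheapest edge between every pair of components. Prim's algorithm on the contracted graph then completes the tree. The work for $b$ is $O(n\deg_R(b))$, and the sum over all $b$ is $O(n^2)$. □

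Running Algorithm 2 on the output of Algorithm 3, and applying Lemmas 4 and 5, gives our main result.

**Theorem 1.** *The `Biased-TSP` has a deterministic 2-approximation algorithm with running time $O(n^2)$.*

## 5. Approximation algorithm for `Biased-Path-TSP`

Let $\pi^*$ be an optimal Hamiltonian path from $s$ to $t$. Put $L=\hat c(\pi^*)$ and $D=d(s,t)$, so that $D\le L$. We give one algorithm that is good when $D$ is small and another that is good when $D$ is large. A part may be empty in this section.

### 5.1. Algorithm when the endpoints are close

We force the edge $(s,t)$ into the tour of Section 4 and delete it afterwards.

**Lemma 6.** *A Hamiltonian path from $s$ to $t$ of cost at most $2L+D$ can be found in polynomial time.*

**Proof.** We may assume that $n\ge5$. Suppose first that $V\setminus\{s,t\}$ lies in one part. Try all choices for the neighbours $s'$ and $t'$ of $s$ and $t$. In an MST of $G-\{s,t\}$, double the edges outside the path from $s'$ to $t'$, and short-cut an Euler trail from $s'$ to $t'$. Add $(s,s')$ and $(t',t)$. For the choice made by $\pi^*$, the result costs at most $2L$.

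Now suppose that $V\setminus\{s,t\}$ meets both parts, and put $e_0=(s,t)$. Call a frame $(T,a,b)$ *admissible* if:

- $e_0\in T$, and $s$ and $t$ have degree 2 in $T$;
- $a$ and $b$ are leaves of $T$;
- the neighbour of $b$ in $T$ is neither $s$ nor $t$.

The path $\pi^*-\{s,t\}$ has at least three vertices and contains a cross-edge $(a,b)$. Name its endpoints so that $b$ has a second neighbour on that path. Then $T=\pi^*+e_0-(a,b)$ gives an admissible frame. Consequently, a cheapest admissible frame satisfies

$$
\hat c(T-e_0)+\hat c(a,b)\le L.\tag{3}
$$

To find one, enumerate $a$, $b$ and the constantly many tree edges incident to $\{a,b,s,t\}$. Complete each valid choice to a cheapest spanning tree using only edges that avoid these four vertices.

We run Algorithm 2 on this frame with two changes. First, $e_0$ is given cost zero in all paths, trees and loads, and it is disregarded whenever cross-edges are mentioned. The distances $d$ remain those of the original instance.

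Second, we change the construction at one vertex. By symmetry, assume that $s$ is the parent of $t$ in $T'$. Since $s$ is not the root, $t$ is its only child. The vertex $t$ has at most one child, so $Q_t$ starts at $t$ by Lemma 3(iv). We set $Q_s=sQ_t$.

This path starts at $s$, and its only edge at $s$ is $e_0$. Hence it is pure or mixed, and it satisfies Lemma 3(ii). If $r$ is its last vertex, then

$$
\ell_s(Q_s)=\hat c(Q_t)+d(r,s)\le\ell_t(Q_t)+D.
$$

The induction in Lemma 3 continues unchanged at the ancestors of $s$, carrying the additive term $D$. Thus $Q$ contains $e_0$, and $\ell_a(Q)\le2\hat c(T'-e_0)+D$.

Steps 3–5 of Algorithm 2 delete only edges incident to $a$, to $b$, or to the neighbour $v$ of $b$ in $T$. None of these vertices is $s$ or $t$. So the proof of (2) still applies, and the tour contains $e_0$. Deleting $e_0$ leaves a Hamiltonian path from $s$ to $t$. By (2) and (3), it costs at most $2L+D$. □

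### 5.2. Algorithm when the endpoints are far apart

When $D$ is large, many balls around $s$ are left by $\pi^*$ only once. Following [3], we find the corresponding edges by dynamic programming.

**Lemma 7.** *Let $\gamma>0$. A $(1+\gamma)$-approximation algorithm for the `Biased-Path-TSP` yields a $\bigl(1+\frac{6\gamma}{2+3\gamma}\bigr)$-approximation algorithm. The new algorithm makes $O(n^4)$ calls to the given one and does polynomial additional work.*

**Proof.** Order the vertices as $v_1=s,v_2,\dots,v_n$ by nondecreasing distance $d(s,\cdot)$. Every interval of this order induces an instance with biased costs. For every interval and every ordered pair of distinct endpoints in it, store the path returned by the given algorithm. For an interval with one vertex, store that vertex.

Consider the paths from $s$ to $t$ obtained by splitting the order into consecutive intervals and concatenating one stored path for each interval, in that order. A cheapest such path $\pi$ can be found by dynamic programming. A state consists of the length of the prefix covered so far and the last vertex visited.

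Let $t=v_k$. For $1\le i<k$, put $S_i=\{v_1,\dots,v_i\}$ and $\Delta_i=d(s,v_{i+1})-d(s,v_i)$. Then $\sum_{i<k}\Delta_i=D$. The number $n_i$ of edges of $\pi^*$ leaving $S_i$ is odd, since $s\in S_i$ and $t\notin S_i$. Let $I=\{i<k:n_i=1\}$ and $D_1=\sum_{i\in I}\Delta_i$. Every edge $(x,y)$ costs at least $|d(s,x)-d(s,y)|$, so

$$
L\ge\sum_{i<k}n_i\Delta_i\ge D_1+3(D-D_1).\tag{4}
$$

For $i\in I$, the first $i$ vertices of $\pi^*$ form $S_i$, and the $i$-th edge of $\pi^*$ costs at least $\Delta_i$. Let $F$ be the set of these edges. By (4), $\hat c(F)\ge D_1\ge(3D-L)/2$.

The components of $\pi^*-F$ span consecutive intervals of the order. Replacing each component by the stored path with the same ends gives a candidate for $\pi$. Hence

$$
\hat c(\pi)\le\hat c(F)+(1+\gamma)\bigl(L-\hat c(F)\bigr)\le L+\frac{3\gamma}{2}(L-D).
$$

We return the cheaper of $\pi$ and the path from Lemma 6. Its cost is at most the weighted average

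$$
\frac{2}{2+3\gamma}\Bigl(L+\frac{3\gamma}{2}(L-D)\Bigr)+\frac{3\gamma}{2+3\gamma}(2L+D)=\Bigl(1+\frac{6\gamma}{2+3\gamma}\Bigr)L.\qquad\square
$$

Lemmas 6 and 7 now give the following.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2]$, the `Biased-Path-TSP` has a deterministic $(7/3+\varepsilon)$-approximation algorithm with running time $n^{O(\log(1/\varepsilon))}$.*

**Proof.** Since $D\le L$, Lemma 6 gives the factor $1+\gamma_0$ with $\gamma_0=2$. After $j$ applications of Lemma 7, the factor is $1+\gamma_j$, where

$$
\frac1{\gamma_{j+1}}=\frac12+\frac1{3\gamma_j}.
$$

By induction, $\gamma_j=4/(3-3^{-j})\le4/3+3^{-j}$. The running time is $n^{O(j+1)}$. Take $j=\lceil\log_3(1/\varepsilon)\rceil$. □

## 6. Conclusion

We have shown that the two-part `Biased-TSP` can be approximated within a factor of 2 in quadratic time for every bias function. Its path version can be approximated within $7/3+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$.

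It remains open whether a factor below 2, or even 3/2, is attainable for tours. Proposition 1 does not rule this out. It does show that a proof would need a stronger lower bound than the cheapest frame or the cheapest spanning closed walk. It also remains open whether the path version admits the factor 2.
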